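# The Price of Hiding Access History in Learning-Augmented Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

*Learning-augmented dictionaries* use predicted access frequencies to serve popular keys quickly. Goyal, Sridhar, and Zheng showed that they can hide their history from an attacker who copies memory, at a constant-factor loss. We determine the price of hiding it from an attacker who watches the probed addresses.

We work in the cell-probe model, with polynomially long online sequences of at least $n^2$ reads and writes to $n$ fixed keys. The attacker does not see the boundaries between operations. For every set $\mathcal P$ of frequency vectors, we define an explicit quantity $\Psi(\mathcal P)$. Making all sequences with frequencies in $\mathcal P$ indistinguishable requires overhead $\Omega(\Psi(\mathcal P))$. For a single vector, this holds even if only the order of operations is secret. Overhead $O(\Psi(\mathcal P))$ suffices when records have at least $\log n$ words and private memory holds at least $\log^2 n$ records.

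In this regime, with polylogarithmic private memory, the optimal worst-case overhead at entropy at most $h\in[1,\log n]$ is $\Theta(h\log(2\log n/h))$. Hence the entropy bound is unattainable even with perfect predictions, and the optimal loss is a factor $\Theta(\log\log n)$. The proofs use two techniques, *interleaving* and *stalling*.

## 1 Introduction

A dictionary keeps a record under each of $n$ keys and lets a client read and overwrite these records. Workloads are often skewed, and a dictionary that knows the skew can exploit it.

Lin *et al.* [11] studied search trees that receive a predicted frequency $f_x$ for each key $x$. Such a structure is *consistent* if it reaches $x$ in time $O(1+\log(1/f_x))$. When the prediction equals the true frequency vector $p$, its average cost is $O(1+H(p))$, where $H$ is entropy. Zeynali *et al.* [20] added *robustness*, a logarithmic bound that holds for every prediction. See also [4].

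Goyal *et al.* [6] asked what such adaptation means for privacy. They built consistent, robust structures that are *history independent* [14], so that copies of memory reveal only their contents. The tradeoff they report between security and efficiency is a constant factor. However, an attacker with lasting access to a server can also watch the addresses being probed, and these reveal the history.

The standard defense is *oblivious RAM* (ORAM) [5], which has logarithmic overhead [3, 18]. Larsen and Nielsen [10] proved this optimal, and Hubáček *et al.* [8] extended their bound to attackers who do not see operation boundaries. Both bounds assume that *all* sequences of equal length look alike. They do not say what is possible when predicted frequencies are public and only the remaining information is secret. Several systems tune their access pattern to an expected workload, under various security definitions [2, 7, 13]. We know of no earlier characterization of the optimal overhead in terms of the workload.

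In this work, we give one for long sequences of reads and writes with hidden operation boundaries. Suppose private memory holds $m$ records. Sort the keys by frequency, cut the list at ranks $m2^{2^j}$, and let $\pi_j$ be the total frequency of the $j$th part. The optimal overhead of hiding the order of operations is

$$\Theta\Big(\Big(\sum_j\sqrt{2^j\pi_j}\Big)^2\Big).$$

The result extends to any set of candidate frequency vectors, so it covers imprecise and partly secret predictions. The lower bound holds for all record and private memory sizes in our model. The upper bound needs records of at least $\log n$ words, as Path ORAM [18] does for logarithmic overhead, and $m\ge\log^2 n$.

Under these conditions, Zipfian workloads with exponent above 1 can be hidden at constant overhead. On the other hand, with polylogarithmic private memory, no structure that hides order is consistent, and the optimal loss is $\Theta(\log\log n)$. Predictions also become necessary: without them, an order-hiding structure loses a factor $\Omega(\log\log n)$ against the optimum on some workload.

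Our first technique, *interleaving*, runs oblivious caches side by side on a public schedule. Our second, *stalling*, shows that a random order of operations forces every structure to wait as long as the best such schedule does.

## 2 Oblivious Learned Dictionaries

We first note that history independence does not hide probes. In the paired structure of [6], let $a$ be the root of the learned tree and let $b$ be another key. Sequence $X$ searches for $a$ and then $b$, and sequence $Y$ does the reverse. Both leave the same memory. However, $X$ begins by visiting the root twice, while $Y$ visits the root and then a child.

We use the cell-probe model of [8, 10]. Each key in $\{1,\dots,n\}$ has a record of $B$ words. An operation reads or writes one record. A sequence has a known length $N$, and its *frequency vector* $p$ gives the fraction $p_x$ of operations on each key $x$. Throughout, $n$ is sufficiently large, $n^2\le N\le n^{O(1)}$, and $B\le n^{O(1)}$. Words have $w=\Theta(\log n)$ bits, with a sufficiently large constant. Logarithms are binary.

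The structure has $2^w$ public words and $mB$ private words, where $1\le m\le n/4$. A *probe* reads a public word and may overwrite it. Computation, input-independent initialization, the prediction, and a secret read-only random string are free. The structure receives each operation when it answers the previous one, and it may keep probing after the last. On every sequence, all its answers must be correct with probability at least $9/10$.

The *trace* $\tau$ is the list of probed addresses, without operation boundaries. As usual, hiding cell contents is left to encryption. The *cost* of a run is $1+|\tau|/(NB)$. A plain array has constant cost, so cost measures the overhead of privacy.

**Definition 2.1.** Two sequences are *indistinguishable* if, for every test on traces, their acceptance probabilities differ by at most $1/10$. Let $\mathcal P$ be a nonempty set of frequency vectors.

- A structure *hides $\mathcal P$* if any two sequences with frequency vectors in $\mathcal P$ are indistinguishable.
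- It *hides order at $p$* if any two orderings of the same operations, with frequency vector $p$, are indistinguishable.

Hiding $\{p\}$ implies hiding order at $p$. Our lower bounds use only polynomial-time tests with polynomial advice, so they also cover computational security.

### 2.1 The Cost of a Prediction

Let $M_{-1}=0$ and $M_j=m2^{2^j}$ for $j\ge0$. Let $J$ be the least index with $M_J\ge n$, so that

$$\log(n/m)\le 2^J<2\log(n/m).$$

Rank the keys by decreasing $p_x$, breaking ties by key. *Tier $j$* consists of the keys with ranks in $(M_{j-1},M_j]$, and $\pi_j(p)$ is their total frequency.

**Definition 2.2.** A *share vector* consists of positive numbers $s_0,\dots,s_J$ with sum at most 1. Define

$$\Psi(\mathcal P)=\inf_{s}\ \max_{p\in\mathcal P}\ \sum_{j=0}^J\frac{2^j\pi_j(p)}{s_j}.$$

Clearly $\Psi\ge1$, and shares proportional to $2^j$ give $\Psi=O(\log(n/m))$. For one vector, the Cauchy–Schwarz inequality and its equality case give

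$$\Psi(p)=\Big(\sum_{j}\sqrt{2^j\pi_j(p)}\Big)^2. \tag{1}$$

For $j\ge1$, a key in tier $j$ has $p_x\le1/M_{j-1}$, and hence $\log(1/p_x)\ge2^{j-1}$. Therefore

$$\sum_j2^j\pi_j(p)\le1+2H(p). \tag{2}$$

## 3 Interleaving

We now construct a structure of cost $O(\Psi(\mathcal P))$. It keeps $J+1$ oblivious levels running at fixed speeds, whether or not they have work to do.

The doubly exponential levels come from Iacono's working-set structure [9]. Nagarajan *et al.* [13] run a small and a large ORAM on a fixed schedule. The square-root allocation behind (1) is familiar from broadcast scheduling [1]. We use the following form of Path ORAM, derived in Appendix A.

**Lemma 3.1.** Let $B\ge\log n$, $\mu\ge\log^{3/2}n$, and $M=O(n)$. An array of $M$ records can be stored in $O(M)$ public and $O(\mu)$ private records so that every access takes the same number $O(B\log(2+M/\mu))$ of probes. For any fixed sequence of $n^{O(1)}$ accesses, the failure probability is $n^{-\omega(1)}$. The trace is within statistical distance $n^{-\omega(1)}$ of a distribution that depends only on the number of accesses.

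Assume for the rest of this section that $B\ge\log n$ and $m\ge\log^2n$.

**Levels.** Order the keys from most to least recently used, starting from a fixed order. Let $C_j=\min\{2M_j,n\}$. Level $j$ holds the keys at positions $(C_{j-1},C_j]$ and supports two *steps*:

- *Extract* removes a given key and returns its record, if the key is present.
- *Push* inserts a key and record at the front. If the level is full, it first removes and returns its last key and record.

An operation on $x$ extracts from levels $0,1,\dots$ until it finds $x$, say at level $i$. It reads or replaces the record and pushes $x$ into level 0. Each displaced key is pushed into the next level. The vacancy at level $i$ ends this chain.

We store level $j$ as a doubly linked list, indexed by a hash table. The number of buckets is a power of two in $[C_j,2C_j)$. The hash function is $d$-wise independent, for $d=\lceil\log n\rceil$, and is kept privately. The keys in a level do not depend on the hash function. So at any given time, a given bucket has $d$ or more keys with probability at most

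$$\binom{C_j}{d}C_j^{-d}\le1/d!=n^{-\omega(1)}.$$

We declare failure if this ever happens. Otherwise each bucket fits in $O(1)$ records. Thus the level is an array of $\Theta(C_j)$ records, and a step makes $O(1)$ accesses to it.

Store this array by Lemma 3.1, with $\mu=\lfloor cm2^{-j/4}\rfloor$. Since $2^J<2\log n$, we have $\mu\ge\log^{3/2}n$. For a small enough constant $c$, all levels together fit in private memory. Pad all steps to the same number of accesses. Every step at level $j$ then takes the same number $\ell_j=O(2^jB)$ of probes.

**Lemma 3.2.** On a sequence with frequency vector $p$, at most $2N\sum_{i\ge j}\pi_i(p)+2n$ operations visit level $j$.

*Proof.* We use the phase argument for paging [16]. The claim is trivial if $j=0$ or $C_{j-1}=n$. Otherwise let $M=M_{j-1}$. An operation visits level $j$ only if its key is not among the $2M$ most recently used.

Split the sequence greedily into maximal phases with at most $2M$ distinct keys. Only the first operation on a key in a phase can visit level $j$, so each phase causes at most $2M$ visits. Every phase except the last contains at least $M$ operations on keys of frequency rank above $M$. Hence there are at most $1+N\sum_{i\ge j}\pi_i(p)/M$ phases. ∎

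**Shares.** Choose $s$ within a factor 2 of the infimum in Definition 2.2. For robustness, we apply the thresholding idea of [6] to the shares. Set $s'_j=s_j/2$ for $j<J$, and $s'_J=(1+s_J)/2$. An operation also passes through the levels before its own, so we set

$$u_j=\frac14\sum_{i\ge j}2^{(j-i)/2}s'_i.$$

Since $\sum_{t\ge0}2^{-t/2}<3.5$, we have $\sum_ju_j<1$. For $j\le i$, we also have $2^j/u_j\le4\cdot2^{(i+j)/2}/s'_i$. Writing $\Lambda_i=\sum_{j\le i}2^j/u_j$, we obtain

$$\Lambda_i\le28\cdot2^i/s_i\qquad\text{and}\qquad\Lambda_J\le28\cdot2^J. \tag{3}$$

**Schedule.** By Kraft's inequality, there is a prefix-free code with lengths $\lceil\log(1/u_j)\rceil$. Give probe number $t$ to level $j$ if the bits of $t$, least significant first, begin with codeword $j$. Unassigned probes go to a fixed dummy address. Level $j$ receives probes with a fixed period of at most $2/u_j$.

Each level works in *rounds* of $\ell_j$ of its own probes. If a step is waiting when a round starts, the round performs it. Otherwise the round performs dummy accesses. Thus a step finishes within $O(\ell_j/u_j)$ probes of being requested. An operation that ends at level $i$ takes $O(B\Lambda_i)$ probes.

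**Theorem 3.3.** Let $B\ge\log n$ and $m\ge\log^2n$. For every $\mathcal P$, there is a structure using $O(nB)$ public words, with error and distinguishing probabilities $n^{-\omega(1)}$, such that:

1. It hides $\mathcal P$ and has cost $O(\Psi(\mathcal P))$ on every sequence with frequency vector in $\mathcal P$.
2. On every sequence, it answers each operation within $O(B\log(n/m))$ probes and has cost $O(\log(n/m))$.
3. All sequences fall into at most two classes, and sequences in the same class are indistinguishable.

*Proof.* The bound per operation follows from (3). If $p\in\mathcal P$, then Lemma 3.2 and (3) show that all operations finish within

$$O\Big(B\sum_j\frac{2^j}{u_j}\Big(N\sum_{i\ge j}\pi_i(p)+n\Big)\Big)=O\Big(NB\sum_i\pi_i(p)\Lambda_i+nB\Lambda_J\Big)$$

probes. This is at most a fixed number $T_1=O(NB\Psi(\mathcal P))$. Every sequence finishes within a fixed number $T_2=O(NB\log(n/m))$ of probes, and we take $T_2\ge T_1$. The structure halts after exactly $T_1$ probes if it has answered all operations by then. Otherwise it halts after exactly $T_2$.

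In the absence of failure, the timing of all steps is determined by the sequence. So is the halting time, which defines the two classes. Once we fix the hash functions, the accesses to each level are also fixed. The levels use independent randomness, and the schedule does not depend on the sequence. By Lemma 3.1 and a union bound over failures, the trace is within $n^{-\omega(1)}$ of a distribution that depends only on the halting time. ∎

Thus a wrong prediction costs no more than ordinary ORAM, up to constants, and reveals at most one bit about the sequence.

## 4 Stalling: Obtaining a Matching Lower Bound

An arbitrary structure need not have levels or a schedule, and it may encode records in any way. We nevertheless extract a share vector from its trace.

For each *scale* $k\ge1$, let $z_k=2^kmB$ and $K_k=2^{k+2}m$.

- A contiguous segment of a trace is *$k$-dense* if it can be cut into two parts that have at least $z_k$ addresses in common. Let $D_k(\tau)$ be the maximum number of disjoint $k$-dense segments in $\tau$.
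- A *pattern* is a finite list $k_1,\dots,k_r$ of scales. It *embeds* in $\tau$ if $\tau$ has disjoint segments, in left-to-right order, of which the $i$th is $k_i$-dense. A greedy scan tests this in polynomial time.
- A *$k$-block* writes fresh independent uniform records to $K_k$ distinct keys, and then reads those keys.

The next lemma is the information transfer argument [15], as used in [8, 10]. The one after it extends [8, Lemma 3.2] to arbitrary numbers of segments at each scale.

**Lemma 4.1.** Suppose a sequence contains disjoint blocks at fixed positions and on fixed keys. With probability at least $0.89$, every block generates a segment that is dense at its scale.

*Proof.* Consider one $k$-block. Fix the random string and all earlier operations. Call a choice of its records *bad* if its reads are correct, but fewer than $z_k$ addresses are probed in both of its halves.

Encode a bad choice by the private memory between the halves, together with these common addresses and their contents at that moment. Every other cell probed in the second half was untouched in the first. So a decoder can simulate the second half and recover the records. There are at most $2^{mBw+2wz_k}$ encodings, and therefore the fraction of bad choices is at most

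$$2^{mBw+2wz_k-K_kBw}=2^{mBw(1-2^{k+1})}\le2^{-2w}.$$

Some block is bad or some answer is wrong with probability at most $N2^{-2w}+1/10\le0.11$. ∎

**Lemma 4.2.** Every trace satisfies $\sum_kz_kD_k(\tau)\le2|\tau|$.

*Proof.* A *link* is a pair of successive probes to the same address. There are at most $|\tau|$ links. For each $k$, fix $D_k(\tau)$ disjoint $k$-dense segments and their cuts. Each contains at least $z_k$ links that cross its cut.

Process the segments by increasing scale. Each segment of scale $k$ claims $z_k/2$ of these links that are still unclaimed. To see that this is possible, consider a previously claimed link that crosses its cut. The segment that claimed it spans the cut. By disjointness, no other segment of scale $k$ does so, and at most one of each smaller scale does. Hence at most $\sum_{k'<k}z_{k'}/2<z_k/2$ of the links are unavailable. No link is claimed twice, which proves the bound. ∎

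Next we count the blocks that a workload can supply. Let $W(p)$ be the collection of operations with $\lceil Np_x/2\rceil$ writes of independent uniform records and $\lfloor Np_x/2\rfloor$ reads on each key $x$.

Call tier $j$ *active* for $p$ if $j\ge7$ and $\pi_j(p)\ge8^{-j}$. For $j\ge7$, let $\mathcal K_j=\{k:2^{j-3}<k\le2^{j-2}\}$. These sets are disjoint and contain at most $\log n$ scales in total. For an active tier $j$ and $k\in\mathcal K_j$, put

$$r_k=\frac{N\pi_j(p)}{2^jK_k}.$$

A pattern is *$p$-affordable* if it uses only these scales and uses each $k$ at most $r_k$ times.

**Lemma 4.3.** For every $p$-affordable pattern, some ordering of $W(p)$ begins with blocks of those scales in that order. The blocks use no key of tier 0. Moreover, every $r_k$ is at least $n/(2\log n)^4$.

*Proof.* Fix an active tier $j$, and let $K=4m2^{2^{j-2}}$ be its largest $K_k$. Since $j\ge7$,

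$$K/M_{j-1}=4\cdot2^{-2^{j-2}}\le8^{-j}/4\le\pi_j/4.$$

In particular $K<n$, so $r_k\ge n/16^J\ge n/(2\log n)^4$.

List the numbers $\lfloor Np_x/2\rfloor$ for this tier as $e_1\ge e_2\ge\cdots$, followed by zeros. A *bundle* consists of one write and one read on each of $K$ distinct keys. The keys numbered $(g-1)K+1,\dots,gK$ supply $e_{gK}$ bundles. Each key in the tier has frequency at most $1/M_{j-1}$, and $n/N\le\pi_j/4$. So the number of bundles is

$$G=\sum_{g\ge1}e_{gK}\ \ge\ \frac1K\sum_{i>K}e_i\ \ge\ \frac{N(\pi_j-K/M_{j-1})-n}{2K}\ \ge\ \frac{N\pi_j}{4K}.$$

This exceeds $2^{j-3}$ for large $n$. Give each scale in $\mathcal K_j$ its own $\lfloor G/2^{j-3}\rfloor\ge G/2^{j-2}$ bundles. A bundle splits into $K/K_k$ blocks of scale $k$, so that scale receives at least $r_k$ blocks. All these blocks use disjoint operations and can be placed in any order. ∎

Embedding each scale separately shows only that the expected number of $k$-dense segments is $\Omega(r_k)$. With Lemma 4.2, this gives cost $\Omega(\sum_j2^j\pi_j)$, which cannot exceed the entropy bound (2). The stalling lemma uses all orders of the blocks to bound the *sum* of the ratios of demand to supply.

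**Lemma 4.4 (Stalling).** Let $\tau$ be a random trace of finite expected length. Suppose each $p$-affordable pattern embeds in $\tau$ with probability at least $3/4$. Let $d_k=\mathbb E[D_k(\tau)]$. Then, summing over the scales of active tiers,

$$\sum_k r_k/d_k\le33.$$

*Proof.* Let $R=\lceil(46\log n)^2\rceil$ and $Q=8R$. The pattern consisting of $\lfloor r_k\rfloor$ copies of $k$ is affordable, so $d_k\ge\frac34\lfloor r_k\rfloor\ge R$.

Discard the scales with $r_k/d_k<1/\log n$. They contribute at most 1. Let $\rho$ be the sum over the remaining scales, and suppose that $\rho>32$. For these scales, define

$$\alpha_k=\frac{r_k}{\rho d_k},\qquad g_k=\lceil d_k/R\rceil\le2d_k/R.$$

Draw $\kappa_1,\dots,\kappa_Q$ from the distribution $\alpha$, independently of each other and of $\tau$. Form a pattern by replacing each $\kappa_i$ with $g_{\kappa_i}$ copies of itself.

*The pattern usually embeds.* By Chebyshev's inequality, $k$ is drawn more than $Q\alpha_k+4\sqrt Q$ times with probability at most $\alpha_k/16$. If this happens for no $k$, then each $k$ occurs in the pattern at most

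$$\big(Q\alpha_k+4\sqrt Q\big)\frac{2d_k}{R}\le\frac{16r_k}{\rho}+\frac{23\,r_k\log n}{\sqrt R}\le r_k$$

times, so the pattern is affordable. Hence it fails to embed with probability at most $1/16+1/4=5/16$.

*The pattern often fails to embed.* Set $t_0=0$. Given $t_{i-1}$, let $t_{i,k}$ be the least $t$ such that the probes in $(t_{i-1},t]$ contain $g_k$ disjoint $k$-dense segments. Let $t_{i,k}=\infty$ if there is no such $t$ or if $t_{i-1}=\infty$. Put $t_i=t_{i,\kappa_i}$. By induction on $i$, if the pattern embeds then $t_Q<\infty$.

With the convention $\infty\le\infty$, define

$$Y_i=\sum_k\alpha_k\,\mathbf 1[t_{i,k}\le t_i]\ \in[0,1].$$

This is the weight of the scales whose segments go by while we wait for $\kappa_i$. Condition on $\tau$ and $\kappa_1,\dots,\kappa_{i-1}$. This fixes every $t_{i,k}$, while $\kappa_i$ still has distribution $\alpha$. By symmetry, the conditional expectation of $Y_i$ is

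$$\sum_{k,k'}\alpha_k\alpha_{k'}\mathbf 1[t_{i,k}\le t_{i,k'}]\ge\tfrac12.$$

If $t_Q<\infty$, the intervals $(t_{i-1},t_i]$ are disjoint. Then at most $D_k(\tau)/g_k$ indices $i$ satisfy $t_{i,k}\le t_i$, so $\sum_iY_i\le\sum_k\alpha_kD_k(\tau)/g_k$. If $t_Q=\infty$, we still have $\sum_iY_i\le Q$. Taking expectations,

$$4R\le\mathbb E\Big[\sum_iY_i\Big]\le\sum_k\frac{\alpha_kd_k}{g_k}+Q\Pr[t_Q=\infty]\le R+8R\Pr[t_Q=\infty].$$

So the pattern fails to embed with probability at least $3/8>5/16$, a contradiction. ∎

**Lemma 4.5.** Let $\tau$ be a random trace. Suppose that, for every $p\in\mathcal P$, each $p$-affordable pattern embeds in $\tau$ with probability at least $3/4$. Then $\Psi(\mathcal P)=O(1+\mathbb E|\tau|/(NB))$.

*Proof.* Let $T=\max\{1,\mathbb E|\tau|\}$, which we may assume is finite. Put

$$b_j=\frac1{2T}\sum_{k\in\mathcal K_j}z_kd_k\quad(j\ge7),\qquad b_j=0\quad(j<7).$$

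By Lemma 4.2, $\sum_jb_j\le1$. Hence $s_j=b_j/2+2^{-j-2}$ is a share vector. It does not depend on $p$.

Fix $p\in\mathcal P$. In an active tier $j$, we have $r_kz_k=NB\pi_j/2^{j+2}$ and $|\mathcal K_j|=2^{j-3}$. The Cauchy–Schwarz inequality gives

$$\sum_{k\in\mathcal K_j}\frac{r_k}{d_k}=\frac{NB\pi_j}{2^{j+2}}\sum_{k\in\mathcal K_j}\frac1{z_kd_k}\ \ge\ \frac{NB\pi_j}{2^{j+2}}\cdot\frac{2^{2j-6}}{2Tb_j}\ \ge\ \frac{NB}{1024\,T}\cdot\frac{2^j\pi_j}{s_j}.$$

By Lemma 4.4, the active tiers contribute $O(T/(NB))$ to $\sum_j2^j\pi_j/s_j$. Any other tier contributes at most $4^{j+1}\pi_j$, and has $j<7$ or $\pi_j<8^{-j}$. These contributions sum to $O(1)$. ∎

**Theorem 4.6.** For all $B$ and $m$ allowed in Section 2:

1. A structure that hides $\mathcal P$ has expected cost $\Omega(\Psi(\mathcal P))$ on every sequence with frequency vector in $\mathcal P$.
2. A structure that hides order at $p$ has expected cost $\Omega(\Psi(p))$ on every fixed ordering of $W(p)$, where the expectation includes the written records.

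*Proof.* For part 1, let $\tau$ be the trace of the given sequence. Take any $p\in\mathcal P$ and any $p$-affordable pattern. By Lemmas 4.3 and 4.1, the pattern embeds in the trace of some ordering of $W(p)$ with probability at least $0.89$. For each choice of written records, that ordering is indistinguishable from the given sequence. Averaging over the records, the pattern embeds in $\tau$ with probability at least $0.79$. Now apply Lemma 4.5.

For part 2, let $\tau$ be the trace of the given ordering, and take $\mathcal P=\{p\}$. The same argument compares only two orderings of the same operations. ∎

Together, Theorems 3.3 and 4.6 show that the optimal cost is $\Theta(\Psi(\mathcal P))$ for every $\mathcal P$, provided $B\ge\log n$ and $m\ge\log^2n$. For uniform $p$, part 2 gives the $\Omega(\log(n/m))$ ORAM bound on long sequences from secrecy of order alone.

## 5 Consequences

We now evaluate these bounds on several families of workloads. In this section $m\le\log^{O(1)}n$. Statements about achievable cost also assume the hypotheses of Theorem 3.3.

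**Zipfian Workloads.** Fix constants $C,\delta>0$. Let $\mathcal P$ contain the vectors whose mass beyond rank $M$ is at most $C(\log M)^{-1-\delta}$ for all $M\ge2$. Then $\pi_j=O(2^{-j(1+\delta)})$, and shares proportional to $2^{-j\delta/2}$ give $\Psi(\mathcal P)=O(1)$. This covers Zipfian frequencies with any fixed exponent above 1. The constant cost includes hiding which keys are popular.

**Workloads of Bounded Entropy.** We build hard workloads from weights $\lambda_j\ge0$, for $1\le j<J$, with sum at most 1. Mix the uniform distributions on $\{1,\dots,M_j\}$ with these weights, and put the remaining mass on key 1. Round every other entry down to a multiple of $1/N$, again giving the remainder to key 1. Call the result $p[\lambda]$.

Rounding moves at most $1/n$ mass. It does not increase entropy, since the mass moves to the largest entry. As $M_{j-1}\le M_j/2$, we have

$$\pi_j(p[\lambda])\ge\lambda_j/4\quad\text{whenever }\lambda_j\ge4/n. \tag{4}$$

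**Theorem 5.1.** Let $m\le\log^{O(1)}n$, $1\le h\le\log n$, and $L=\log(2\log n/h)$. Let $\mathcal P_h$ be the set of frequency vectors with entropy at most $h$. Then $\Psi(\mathcal P_h)=O(hL)$, and some $p\in\mathcal P_h$ has $\Psi(p)=\Omega(hL)$.

*Proof.* At most $2L$ tiers have $2^j\ge h$. Give each of them share $1/(4L)$, and give every other tier share $2^j/(4h)$. These shares sum to at most 1. By (2), $\Psi(\mathcal P_h)\le4L(1+2h)+4h$.

For the lower bound, let $I=\{j:1\le j<J,\ 2^j\ge h/4\}$. This set contains $J-1$ and has size $\Theta(L)$. For a small constant $c$, set $\lambda_j=ch/(2^j|I|)$ on $I$ and $\lambda_j=0$ elsewhere. These weights decrease geometrically and sum to at most $8c/|I|$.

The entropy of $p[\lambda]$ is at most the entropy of the mixing weights plus $\sum_j\lambda_j\log M_j$. The first term is $O(c\log(1/c))$. The second is at most $ch+8c(\log m)/|I|$. This is $O(ch)$, because $\log m=O(\log\log n)=O(hL)$. So $p[\lambda]\in\mathcal P_h$ for small enough $c$. Finally, (1) and (4) give $\Psi(p[\lambda])\ge ch|I|/4$. ∎

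For every $1\le h\le(\log n)^{0.99}$, some workload of entropy at most $h$ therefore costs $\Omega(h\log\log n)$, even with perfect predictions. **No structure that hides order is consistent on reads and writes.** Interleaving achieves cost $O((1+H(p))\log\log n)$, so this loss is optimal.

**Workloads Without Predictions.** When privacy is not required, splay trees meet the entropy bound on long sequences without any prediction [17]. The bound $\Psi$ cannot be met in this way.

**Theorem 5.2.** Let $m\le\log^{O(1)}n$. Suppose one structure, given no prediction, hides order at every $p$. If its expected cost is at most $\gamma\Psi(p)$ on every sequence, where $p$ is that sequence's frequency vector, then $\gamma=\Omega(\log\log n)$.

*Proof.* For $7\le j<J$, let $p^j=p[\lambda]$, where $\lambda_j=2^{-j}$ and all other weights are zero. By (1),

$$\Psi(p^j)\le\Big(1+\sum_{i=1}^j2^{(i-j)/2}\Big)^2\le20.$$

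Let $\mathcal P$ consist of these vectors. Every share vector has $s_j\le1/(J-7)$ for one of these $j$, so (4) gives $\Psi(\mathcal P)\ge(J-7)/4$.

From every $W(p^j)$, collect the operations on keys other than 1. There are at most $N\sum_{j\ge7}2^{-j}<N$ of them. Pad them with reads of key 1 to form a sequence $U$ of length $N$. Let $\tau$ be the trace of $U$, truncated to $T=\lceil2000\gamma NB\rceil$ probes.

Take a $p^j$-affordable pattern. Its blocks from Lemma 4.3 form a prefix of an ordering of $W(p^j)$. They also form a prefix of an ordering of $U$. An online structure without predictions processes this prefix identically in both cases. By Markov's inequality applied to the first ordering, it finishes the prefix within $T$ probes with probability at least $0.99$.

By Lemma 4.1, the pattern therefore embeds in the first $T$ probes of the second ordering with probability at least $0.88$. Since order is hidden, it embeds in $\tau$ with probability at least $0.78$. Lemma 4.5 gives $(J-7)/4=O(1+\gamma)$. ∎

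**Visible Boundaries.** Hidden boundaries are necessary for these gains. Suppose the attacker sees them, order is hidden at $p$, and $Np_x\ge2$ for every key. For each $k$ with $K_k\le n$, split a fixed ordering of $W(p)$ into windows of $2K_k$ operations. Each full window holds a $k$-block in some reordering. By Lemma 4.1 and indistinguishability, its segment is $k$-dense with probability at least $0.79$ in the fixed ordering. Thus $z_k\mathbb E[D_k]=\Omega(NB)$ for every such $k$. Lemma 4.2 then gives cost $\Omega(\log(n/m))$, as in [10], however skewed $p$ is.

## 6 Conclusion

We determined, up to constant factors, the cost of hiding a long read-write workload given any prediction of its frequencies, for $B\ge\log n$ and $m\ge\log^2n$. A fixed schedule over recency levels is optimal among all cell-probe structures in our model. Its cost can be constant, but it can also exceed the entropy by a factor of order $\log\log n$.

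Future work could match the lower bound for one-word records, or extend the construction to changing key sets and ordered queries. Our lower bound uses writes and does not cover read-only workloads, for which general lower bounds face known barriers [19].

## A Path ORAM

Path ORAM [18] stores $M$ items in a private stash and a binary tree of height $\lceil\log M\rceil$, with five slots per node. A position map assigns a leaf to each item. Each access consults and updates one map entry, and then reads and rewrites one root-to-leaf path.

We use two facts about any fixed access sequence, with an unbounded stash. First, the accessed leaves are independent and uniform [18, Section 3.6]. Second, after any given access, the stash holds more than $S$ items with probability at most $14(0.6002)^S$ [18, Theorem 1].

*Proof of Lemma 3.1.* Store the records in one such tree. As in [18, Section 4], store its position map recursively, with two positions per item. Stop when at most $\mu$ positions remain, and keep those privately. Also keep the top $\lfloor\log\mu\rfloor$ levels of every tree privately, as in [12].

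Let $q=\log(2+M/\mu)$, so $q=O(B)$. There are $O(q)$ trees, and each has $O(q)$ public nodes per path. Items have $O(B)$ words in the first tree and $O(1)$ words in the others. An access therefore takes a fixed number $O(Bq+q^2)=O(Bq)$ of probes, and the public space is $O(MB)$ words.

Limit every stash to $\mu$ items between accesses. Each tree then needs $O(\mu)$ private items, including a buffer for one path. The total is $O(\mu B+\mu q)=O(\mu B)$ words. Since $\mu\ge\log^{3/2}n$, a union bound shows that polynomially many accesses cause an overflow with probability $n^{-\omega(1)}$. Unless one occurs, the run agrees with the run that has unbounded stashes. That run is correct, and its trace consists of independent uniform paths. ∎
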